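\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\def\cH{{\mathcal H}}
\def\cB{{\mathcal B}}
\def\P{{\rm P}}
\def\E{{\rm E}}
\def\bR{{\mathbb R}}
\def\card{{\rm card}\,}

\title{Concentration of Network Approximation Errors:\\ A Proof via the Least Favorable Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\r{u}rkov\'a and Sanguineti showed that when a binary classifier is drawn from a product prior, its distance from the functions computable by a network concentrates, at a rate controlled by the growth function of the network. We give a short, self-contained proof of their theorem, with the same hypotheses, constants, and strict inequalities. We fix the event that a network function has an atypical error and consider the prior that is least favorable to the claimed bound. If the bound failed, then changing the bias of a single label would give a still less favorable prior. The only computation is one first derivative, estimated by $p(1-p)\le 1/4$. No concentration inequality is assumed, and the proof uses no exponential moments, martingales, entropy, or Taylor expansions.
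\end{abstract}

\section{Introduction}

A network of finite Vapnik--Chervonenkis (VC) dimension computes only polynomially many of the exponentially many classifiers of a large data set \cite{vach71}. K\r{u}rkov\'a and Sanguineti \cite{ks25} described what this means for approximation when tasks are drawn from a {\em product prior}. By their main theorem \cite[Theorem 3]{ks25}, the approximation error is then, with high probability, close to the smallest mean error of a single input-output function. Choosing the network parameters after seeing the task thus brings almost no advantage.

The proof in \cite{ks25}, like the related estimates in \cite{ks23}, rests on the method of bounded differences \cite{mc89}. A shorter route is known. The error of a fixed function is a sum of independent terms, so Hoeffding's inequality \cite{ho63} suffices, and the same authors used it for product priors in \cite{ks19}. On either route, nearly all the work lies inside the cited inequality.

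Here we do that work by an {\em extremal argument} of one paragraph. On the event that many errors occur, some label must be wrong noticeably more often than usual. Making this label wrong slightly more often increases the probability of the event at a greater relative rate than it increases the claimed bound. So the ratio of the two can be largest only where the bound is trivial. The tail inequality obtained in this way is the classical one, and our contribution is its proof. The closest earlier idea is Hoeffding's study \cite{ho56} of extremal success probabilities in independent trials.

Section \ref{sec:prel} fixes the notation. Section \ref{sec:prob} contains the extremal argument. Section \ref{sec:conc} derives the main theorem and comments on its classical companion for empirical errors. Section \ref{sec:VC} records the consequence for finite VC dimension, and Section \ref{sec:disc} compares the proof with earlier ones.

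\section{Preliminaries}
\label{sec:prel}

We keep the notation of \cite{ks25}. For $U\subseteq\bR^d$, let $\cB(U)$ be the set of {\em binary classifiers} $f:U\to\{-1,1\}$. A network is represented by its nonempty set $\cH\subset\cB(\bR^d)$ of {\em input-output functions}. Their restrictions to a data set $X=\{x_1,\dots,x_m\}\subset\bR^d$ form a finite set $\cH(X)$. The {\em growth function} $\Pi_{\cH}(m)$ is the largest value of $\card\cH(X)$ over all $m$-point sets $X$.

We regard $f\in\cB(X)$ as a vector in $\bR^m$, with {\em normalization} $f^\circ:=f/\sqrt m$, and put
$$\eta_h(f):=\|f^\circ-h^\circ\|_2^2,\qquad
\|f^\circ-\cH(X)^\circ\|_2^2:=\min_{h\in\cH(X)}\eta_h(f).$$
Each point at which $f$ and $h$ differ contributes $4/m$, so
\begin{equation}
\eta_h(f)=\frac4m\,\card\{i \mid f(x_i)\ne h(x_i)\}.
\label{eq:count}
\end{equation}

A probability $\P$ on $\cB(X)$ is a {\em product distribution} if the labels $f(x_1),\dots,f(x_m)$ are independent. They may have different distributions, and some may be deterministic. The {\em mean errors} with respect to $\P$ are
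$$\mu_h:=\E(\eta_h),\qquad \mu_{\cH(X)}:=\min_{h\in\cH(X)}\mu_h.$$

\section{Probabilistic framework: varying the prior}
\label{sec:prob}

By (\ref{eq:count}), it is enough to count successes in independent trials. For $p\in[0,1]^m$, let
$$\P_p(z):=\prod_{i:\,z_i=1}p_i\prod_{i:\,z_i=0}(1-p_i),\qquad z\in\{0,1\}^m,$$
and let $\E_p$ denote the corresponding mean value. Just one factor depends on $p_i$, and its logarithmic derivative is $1/p_i$ or $-1/(1-p_i)$. Hence for $0<p_i<1$,
\begin{equation}
\frac{\partial\,\P_p(z)}{\partial p_i}=\frac{z_i-p_i}{p_i(1-p_i)}\,\P_p(z).
\label{eq:der}
\end{equation}

\begin{proposition}
\label{pr:tail}
For every $q\in[0,1]^m$ and every $\tau>0$,
$$\P_q\Bigl[\,\sum_{i=1}^m (z_i-q_i)>\tau\Bigr]<e^{-2\tau^2/m}.$$
\end{proposition}

\begin{proof}
Fix $k:=\tau+\sum_i q_i$ and $A:=\{z\mid\sum_i z_i>k\}$. Put $t(p):=k-\sum_i p_i$ and consider the continuous function
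$$F(p):=\P_p(A)\,e^{2t(p)^2/m}$$
on the compact set $K:=\{p\in[0,1]^m\mid t(p)\ge0\}$. We must show that $F(q)<1$.

Suppose that $F(q)\ge1$. Since $F\le1$ wherever $t$ vanishes, $F$ attains its maximum at some $p$ with $t:=t(p)>0$ and $\P_p(A)>0$ (if the maximum equals $1$, take $p=q$). On $A$ we have $\sum_i(z_i-p_i)>t$, so for some $i$,
$$\delta:=\E_p(z_i-p_i\mid A)>\frac tm.$$
In particular $0<p_i<1$, as otherwise $z_i=p_i$ almost surely. Thus $p_i$ can be slightly increased without leaving $K$. Summing (\ref{eq:der}) over $z\in A$ and using $p_i(1-p_i)\le1/4$, we get
$$\frac{\partial\ln F}{\partial p_i}(p)=\frac{\delta}{p_i(1-p_i)}-\frac{4t}{m}\;\ge\;4\Bigl(\delta-\frac tm\Bigr)\;>\;0,$$
which contradicts the maximality of $F(p)$.
\end{proof}

\section{Accuracy of approximation and learnability}
\label{sec:conc}

We can now prove \cite[Theorem 3]{ks25} in full.

\begin{theorem}[K\r{u}rkov\'a and Sanguineti]
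\label{th:main}
Let $\cH\subset\cB(\bR^d)$ be nonempty, let $X\subset\bR^d$ have $m$ points, and let $f$ be drawn from a product distribution $\P$ on $\cB(X)$. For all $\lambda>0$,
\begin{align*}
(i)\quad&\P\Bigl[\mu_{\cH(X)}-\lambda\le\|f^\circ-\cH(X)^\circ\|_2^2\Bigr]>1-\Pi_{\cH}(m)\,e^{-\frac{m\lambda^2}{8}};\\
(ii)\quad&\P\Bigl[\|f^\circ-\cH(X)^\circ\|_2^2\le\mu_{\cH(X)}+\lambda\Bigr]>1-e^{-\frac{m\lambda^2}{8}}.
\end{align*}
\end{theorem}

\begin{proof}
Fix $h\in\cH(X)$. Apply Proposition \ref{pr:tail} with $\tau=m\lambda/4$, first to the indicators of the independent events $f(x_i)=h(x_i)$, and then to the indicators of their complements. By (\ref{eq:count}), this gives
\begin{equation}
\P[\eta_h<\mu_h-\lambda]<e^{-\frac{m\lambda^2}{8}},\qquad
\P[\eta_h>\mu_h+\lambda]<e^{-\frac{m\lambda^2}{8}}.
\label{eq:tails}
\end{equation}
If the event in (i) fails, then $\eta_h(f)<\mu_{\cH(X)}-\lambda\le\mu_h-\lambda$ for some $h\in\cH(X)$. Summing the first bound in (\ref{eq:tails}) over these at most $\Pi_{\cH}(m)$ functions proves (i).

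Choose $h^*\in\cH(X)$ with $\mu_{h^*}=\mu_{\cH(X)}$. If the event in (ii) fails, then $\eta_{h^*}(f)>\mu_{h^*}+\lambda$. So the second bound in (\ref{eq:tails}) proves (ii).
\end{proof}

The proof of the main theorem is now complete, and nothing below is needed for it.

\medskip
\noindent{\bf Remark on empirical errors.}
In \cite[Theorem 4]{ks25}, the main theorem is paired with a version of the classical uniform convergence theorem \cite{vach71}. Take a loss $\ell$ with values in $[0,b]$ and an i.i.d.\ sample $u_1,\dots,u_n$ from $X\times\{-1,1\}$. Let $\Delta$ be the largest absolute difference, over $h\in\cH(X)$, between the empirical and the mean loss. Then for $\lambda>0$,
\begin{equation}
\Pr[\Delta\le\lambda]>1-2\,\Pi_{\cH}(n)\,e^{-\frac{n\lambda^2}{2b^2}}.
\label{eq:emp}
\end{equation}
The statement in \cite{ks25} omits the factor $2$, which cannot be dropped in general. For a single function $h$, uniform labels, the $0$--$1$ loss, $n=1$, and $\lambda=1/4$, we always have $\Delta=1/2>\lambda$.

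The bound (\ref{eq:emp}) follows by standard symmetrization \cite{gizi84}, for which we claim no novelty. Put $g_h(x,y):=\ell(y,h(x))-b/2$. Let $u_1',\dots,u_n'$ be an independent copy of the sample and $\sigma_1,\dots,\sigma_n$ independent uniform signs. For $s>0$, Jensen's inequality, symmetry, and convexity give
\begin{align*}
\E\, e^{sn\Delta}
&\le\E\, e^{s\max_h|\sum_j\sigma_j(g_h(u_j)-g_h(u_j'))|}
\le\E\, e^{2s\max_h|\sum_j\sigma_jg_h(u_j)|}\\
&\le2\,\Pi_{\cH}(n)\cosh^n(sb)\le2\,\Pi_{\cH}(n)\,e^{ns^2b^2/2}.
\end{align*}
The third inequality holds because $|g_h|\le b/2$ and each sample yields at most $2\,\Pi_{\cH}(n)$ vectors $\pm(g_h(u_j))_{j\le n}$. The indicator of $\Delta>\lambda$ is strictly smaller than $e^{sn(\Delta-\lambda)}$, so the choice $s=\lambda/b^2$ gives (\ref{eq:emp}).

\section{Networks with finite VC dimension}
\label{sec:VC}

If $\cH$ has VC dimension $v<\infty$, then $\Pi_{\cH}(m)\le\sum_{j=0}^v\binom mj\le(m+1)^v$ by the Sauer--Shelah lemma \cite{sa72,sh72}. The two exceptional events in Theorem \ref{th:main} therefore have total probability less than $2(m+1)^ve^{-m\lambda^2/8}$. So for every product prior and every $\varepsilon\in(0,1)$,
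$$\Bigl|\,\|f^\circ-\cH(X)^\circ\|_2^2-\mu_{\cH(X)}\Bigr|\le\sqrt{\frac{8\bigl(v\ln(m+1)+\ln(2/\varepsilon)\bigr)}{m}}$$
with probability greater than $1-\varepsilon$. This is the almost deterministic behavior described in \cite{ks25}. The approximation estimate for deep ReLU networks given there also follows unchanged, since it comes from inserting a bound on $\Pi_{\cH}(m)$ into part (i).

\section{Discussion}
\label{sec:disc}

The shortest earlier proof of Theorem \ref{th:main} known to us combines the same union bound with the textbook proof of Hoeffding's inequality \cite{ho63}. That proof applies Markov's inequality to $e^{s\sum_i z_i}$, factors the exponential moment, establishes Hoeffding's lemma
$$1-p+pe^s\le e^{ps+s^2/8},$$
and optimizes the auxiliary parameter $s$. The lemma needs an argument of its own: one differentiates the logarithm of the left side twice, rewrites the result in the form $u(1-u)\le1/4$, and applies Taylor's theorem. Of all these steps, we retain only the inequality $u(1-u)\le1/4$. The others are replaced by the existence of a maximum, the choice of a coordinate that is at least average, and one first derivative. The maximizer never has to be found.

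Other proofs of the tail bound are surveyed in \cite{mu18}. The arguments of Chv\'atal and of Impagliazzo and Kabanets, as well as the encoding and likelihood-ratio arguments (see also \cite{ch13}), lead to a relative entropy in the exponent. To reach $2\tau^2/m$, they still need Pinsker's inequality for two-point distributions, which is the dual form of the lemma above. The stability argument of Steinke and Ullman \cite{stul17} and the combinatorial argument of Kuszmaul \cite{ku25} lose constant factors in the exponent, so they do not give Theorem \ref{th:main} as stated.

The ingredients of our argument are classical. Hoeffding \cite{ho56} maximized tail probabilities over success probabilities with a prescribed sum and determined the extremal vectors. We let the sum vary and divide by the desired bound, after which varying one coordinate is enough. Identity (\ref{eq:der}) is the one behind the Margulis--Russo formula. Cerf \cite{ce24} gives an exposition that relates it to conditional means and proves a Hoeffding bound separately, by exponential moments. Examining how conditioning on a rare event shifts individual coordinates is familiar from entropy proofs such as \cite{imr14}. Comparing the probabilities of one event under different priors is the basis of change-of-measure methods such as \cite{ch13}. We have not seen these ingredients combined as in Section \ref{sec:prob}, although for so classical an inequality an earlier occurrence cannot be excluded.

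The simplification exploits the fact that a binary label is described by a single bias and that its errors add up. We do not reprove the bounded differences inequality for general functions, and Theorem \ref{th:main} does not require it.

\begin{thebibliography}{99}

\bibitem{vach71} V.~N. Vapnik, A.~Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, {\em Theory Probab. Appl.} 16 (1971), 264--280.

\bibitem{ks25} V. K\r{u}rkov\'a, M. Sanguineti, Networks with finite VC dimension: pro and contra, arXiv:2502.02679 (2025).

\bibitem{ks23} V. K\r{u}rkov\'a, M. Sanguineti, Approximation of classifiers by deep perceptron networks, {\em Neural Networks} 165 (2023), 654--661.

\bibitem{mc89} C. McDiarmid, On the method of bounded differences, in {\em Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{ho63} W. Hoeffding, Probability inequalities for sums of bounded random variables, {\em J. Amer. Statist. Assoc.} 58 (1963), 13--30.

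\bibitem{ks19} V. K\r{u}rkov\'a, M. Sanguineti, Classification by sparse neural networks, {\em IEEE Trans. Neural Netw. Learn. Syst.} 30 (2019), 2746--2754.

\bibitem{ho56} W. Hoeffding, On the distribution of the number of successes in independent trials, {\em Ann. Math. Statist.} 27 (1956), 713--721.

\bibitem{gizi84} E. Gin\'e, J. Zinn, Some limit theorems for empirical processes, {\em Ann. Probab.} 12 (1984), 929--989.

\bibitem{sa72} N. Sauer, On the density of families of sets, {\em J. Combin. Theory Ser. A} 13 (1972), 145--147.

\bibitem{sh72} S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, {\em Pacific J. Math.} 41 (1972), 247--261.

\bibitem{mu18} W. Mulzer, Five proofs of Chernoff's bound with applications, arXiv:1801.03365 (2018).

\bibitem{ch13} X. Chen, A likelihood ratio approach for probabilistic inequalities, arXiv:1308.4123 (2013).

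\bibitem{stul17} T. Steinke, J. Ullman, Subgaussian tail bounds via stability arguments, arXiv:1701.03493 (2017).

\bibitem{ku25} W. Kuszmaul, A simple and combinatorial approach to proving Chernoff bounds and their generalizations, arXiv:2501.03488 (2025).

\bibitem{ce24} R. Cerf, The pivotal set of a Boolean function, arXiv:2405.19541 (2024).

\bibitem{imr14} R. Impagliazzo, C. Moore, A. Russell, An entropic proof of Chang's inequality, {\em SIAM J. Discrete Math.} 28 (2014), 173--176.

\end{thebibliography}

\end{document}
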